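\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\cf}{\widehat f}
\newcommand{\cm}{\widehat m}
\newcommand{\cS}{\widehat S}
\newcommand{\cH}{\widehat H}
\newcommand{\cI}{\widehat I}
\newcommand{\DD}{\mathcal D}
\newcommand{\Gr}{\mathcal G}
\newcommand{\Nb}{\mathcal N}
\newcommand{\FF}{\mathfrak F}
\newcommand{\Pe}{\mathbb P_n'}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}

\title{Debiased Profile $M$-Estimation from Regret Bounds:\\ Nonsmooth Objectives and Sharp Rate Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
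A regularized estimator can be debiased without deriving an orthogonal score, by refitting the model with the target parameter fixed and differencing the fitted objective. Deng et al.\ (2025) proposed this method. Their main theorem asserts asymptotic linearity for smooth objectives on a Hilbert space, under empirical process conditions, when the refits converge faster than $n^{-1/4}$. We prove asymptotic linearity for a cross-fitted, high-order version of their update. The parameter space may be any set, the objective may be nonsmooth, and no empirical process condition is needed. The bias is controlled by the regret $r_n^2$ of the refits and the smoothness of the population profile function. It has order $r_n^{2-2/k}$ for a profile with $k$ derivatives and $r_n^2\log(1/r_n)$ for an analytic profile. A variant attains $r_n^{2-1/k}$ when the risk is smooth and the curve of constrained maximizers has $k$ derivatives. Lower bounds for median and logistic regression show that no estimator improves any of these orders, so the resulting rate conditions are necessary and sufficient. In particular, the rate $o(n^{-1/4})$ does not suffice in general, and we give a counterexample to the earlier theorem. We recover that rate for least squares and correctly specified logistic regression, and we construct valid confidence sets for discontinuous objectives.
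\end{abstract}

\section{Introduction}

Penalization makes it possible to fit a regression model with more parameters than observations, but it leaves a bias that typically dominates the sampling error of any one coefficient. Debiasing methods remove the leading part of this bias so that Wald intervals can be used \citep{zz,vdg,nl}.

Most of these methods estimate a direction along which the score is insensitive to the nuisance parameter \citep{dml}. The most general theory we know for $M$-estimands is that of \citet{vdl}. It requires a twice differentiable risk on a normed linear space, together with a second learner for the Riesz representer of the Hessian. When the two learners are known only through their error rates, first-order debiasing is optimal for a large class of regression functionals \citep{bkw,js}. The demands on the second learner can be relaxed if the regression function has known structure \citep{bcnz,gu}. All of these approaches linearize the problem in the nuisance parameter.

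Profiling offers a way to avoid that step. Its classical theory requires either a rate for the derivative of the fitted nuisance curve \citep{sw} or an exactly maximized likelihood with a least favorable submodel \citep{mv}. Numerical derivatives of profile likelihoods and of other sample criteria were studied by \citet{cheng} and \citet{hmn}. The work closest to ours is \citet{deng}, who introduced debiased profile $M$-estimation (DPME). DPME refits a penalized estimator at a few values of the target and takes one Newton step based on differences of the objective. Their Theorem~1 asserts asymptotic linearity under nine conditions. These include a Hilbert parameter space, a twice differentiable objective, three empirical process conditions, convergence of the second differences of the fitted objective, and an error of $o_p(n^{-1/4})$ for the refits.

We determine what such refits can deliver, and improve on that theorem in three ways. First, we remove its structural assumptions. The bias of our estimator depends only on the regret $r_n^2$ of the refits and on the smoothness of the population profile, which is a function of the target alone. The nuisance parameter need not be identified or lie in a linear space. Second, we find the exact rate conditions, listed in Table~\ref{tab}. Each is sufficient for our estimators and necessary for every estimator over the corresponding class. They are stronger than $r_n=o(n^{-1/4})$, and we show that Theorem~1 of \citet{deng} is false as stated. With the four derivatives assumed there for the curve of constrained maximizers, the exponent in Table~\ref{tab} is $2/7$. Third, we obtain confidence sets for bounded objectives that have no influence function at all, such as the value of a treatment rule. \citet{tk} also use held-out objective values in irregular problems. Their sets cover the whole optimizer, whereas ours can shrink faster than the error of the learner.

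\begin{table}[ht]
\centering
\caption{Optimal remainders and exact conditions for asymptotic linearity, $k\ge3$.}\label{tab}
\begin{tabular}{lll}
\toprule
Population problem & Remainder & Condition on $r_n$\\
\midrule
Profile with $k$ derivatives & $r_n^{2-2/k}$ & $o(n^{-k/(4k-4)})$\\
Smooth risk, maximizer curve with $k$ derivatives & $r_n^{2-1/k}$ & $o(n^{-k/(4k-2)})$\\
Analytic profile & $r_n^2\log(1/r_n)$ & $o\{n^{-1/4}(\log n)^{-1/2}\}$\\
\bottomrule
\end{tabular}
\end{table}

Several tools are borrowed. The refitting scheme is due to \citet{deng}, and cross-fitting is standard \citep{schick,dml}. Our difference formula is classical \citep{hild}, as is the balance between noise and truncation in numerical differentiation \citep{stechkin}. High-order differences of perturbed optimization problems have also been used in bilevel optimization \citep{chen}. The lower bounds adopt the framework of \citet{bkw} and the random sign mixtures of \citet{rb} and \citet{robins}. What is specific to our problem is the construction of perturbations whose regret is small at every value of the target but oscillates rapidly.

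Section~\ref{sec:methods} defines the estimator, and Section~\ref{sec:theory} gives the upper and lower bounds. Section~\ref{sec:cases} treats linear, quantile and logistic regression and treatment rules. The remaining proofs are in the Supplementary Material.

\section{Methods}\label{sec:methods}

Let $Z_1,\dots,Z_n$ be independent copies of $Z\sim P$, with $n$ even. Write $\|\cdot\|_P$ for the $L_2(P)$ norm, $\mathbb P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Let $\mathcal F$ be a set, let $m(\cdot,f)\in L_2(P)$ for $f\in\mathcal F$, and let $f_0$ be a maximizer of $M(f)=Pm(Z,f)$. The target is $\theta_0=\FF(f_0)$ for a map $\FF:\mathcal F\to\mathbb R^q$. All these objects may depend on $n$, except $q$. The letters $c,C,\rho,L$ denote positive constants free of $n$. The population profile is
\[
A(\theta)=\sup\{M(f):f\in\mathcal F,\ \FF(f)=\theta\}.
\]

Split the sample into a training half and an evaluation half, and let $\Pe$ be the empirical measure of the latter. From the training half, a learner returns an initial estimate $\hth$ and, for any requested $\theta$, a refit $\cf(\theta)$ with $\FF\{\cf(\theta)\}=\theta$. One example is the constrained maximizer of a penalized empirical objective. Put
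\[
\cm(z,\theta)=m\{z,\cf(\theta)\},\qquad R(\theta)=A(\theta)-M\{\cf(\theta)\}\ge0.
\]
We call $R$ the regret. Throughout, $P$ integrates over a new observation with the training half held fixed.

For a step $h>0$ and an integer $K\ge1$, both depending on $n$, define operators on functions of $\theta$ by
\begin{equation}\label{eq:D}
\delta_jg(\theta)=\frac{g(\theta+he_j)-g(\theta-he_j)}2,\qquad
\DD_j=\frac1h\sum_{l=0}^{K-1}(-1)^la_l\,\delta_j^{2l+1},\qquad
a_l=\frac{\binom{2l}{l}}{4^l(2l+1)},
\end{equation}
where $e_j$ is the $j$th coordinate vector. Let $\DD=(\DD_1,\dots,\DD_q)^\top$. The procedure has four steps.
\begin{enumerate}
\item Compute $\hth$ and the refits on the grid
\[
\Gr=\{\hth+h(le_i+l'e_j):\ l,l'\in\mathbb Z,\ |l|,|l'|\le2K-1,\ 1\le i,j\le q\}.
\]
\item Form $\cS(z)=\DD\cm(z,\hth)$, $\cH(z)=\DD\DD^\top\cm(z,\hth)$ and $\cI=-\Pe\cH$.
\item Compute
\begin{equation}\label{eq:update}
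\tth'=\hth+\cI^{-1}\Pe\cS,\qquad \widehat V'=\cI^{-1}\,\widehat{\var}(\cS)\,\cI^{-1},
\end{equation}
where $\widehat{\var}$ is the covariance under $\Pe$.
\item Exchange the two halves and average the results to obtain $\tth_n$ and $\widehat V_n$.
\end{enumerate}

The case $K=1$ is DPME with cross-fitting. To see why a larger $K$ helps, note that $P\cm(Z,\theta)=A(\theta)-R(\theta)$. Differencing turns a regret of size $r_n^2$ into a bias that can be as large as $r_n^2/h$, so $h$ should be large. With $K=1$, however, the truncation error $h^2$ forces $h=o(n^{-1/4})$. The further terms in \eqref{eq:D} reduce the truncation error. Because their coefficients are summable, they increase the effect of the regret by at most a fixed factor.

\section{Theoretical Properties}\label{sec:theory}

Throughout, $r_n$ is a sequence with $n^{-1/2}\le r_n\to0$, and conditions on the learner apply to both halves.

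\subsection{Asymptotic Unbiasedness}

Let $\Nb=\{\theta:\|\theta-\theta_0\|_\infty\le\rho\}$. Let $B_k$ be the largest absolute value of a $k$th order partial derivative of $A$ on $\Nb$, with $B_k=\infty$ if $A\notin C^k(\Nb)$.

\begin{condition}\label{c:smooth}
$B_3=O(1)$.
\end{condition}

\begin{condition}\label{c:regret}
$\|\hth-\theta_0\|=O_p(r_n)$ and $\max_{\theta\in\Gr}R(\theta)=O_p(r_n^2)$. The tuning satisfies $h\to0$, $r_n=o(h)$ and $4Kh\le\rho$.
\end{condition}

Neither condition refers to a metric on $\mathcal F$, and the refits may be discontinuous in $\theta$. The next lemma holds with constants that do not depend on $K$.

\begin{lemma}\label{lem}
Let $g$ be a function on the cube with center $\theta$ and half-width $(4K-2)h$.
\begin{enumerate}
\item[(a)] $\DD_jg(\theta)$ is a linear combination of values of $g$ whose coefficients have absolute sum at most $\pi/(2h)$.
\item[(b)] If $g\in C^k$ for some $3\le k\le2K+1$, with $k$th order partial derivatives bounded by $B$, then
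\[
|\DD_jg(\theta)-\partial_jg(\theta)|\le2e^kBh^{k-1},\qquad
|\DD_i\DD_jg(\theta)-\partial_i\partial_jg(\theta)|\le4e^kBh^{k-2}.
\]
\end{enumerate}
\end{lemma}

The proof is in Supplementary Material A. Define $I_0=-\nabla^2A(\theta_0)$ and
\[
b_n=\min_{3\le k\le2K+1}e^kB_kh^{k-1},\qquad \varepsilon_n=\frac{r_n^2}{h}+b_n,\qquad
\Psi(z,\theta)=\cS(z)+\cH(z)(\theta-\hth).
\]
The update $\tth'$ solves $\Pe\Psi(Z,\theta)=0$. We now bound the bias of this estimating equation under Conditions~\ref{c:smooth} and~\ref{c:regret}. With probability tending to one, $\|\hth-\theta_0\|\le h$, and then the cube of Lemma~\ref{lem} centered at $\hth$ lies in $\Nb$. Applying part (a) to $R$ and part (b) to $A$ gives
\[
P\cS=\nabla A(\hth)+O_p(\varepsilon_n),\qquad P\cH=\nabla^2A(\hth)+O_p(\varepsilon_n/h).
\]
Since $\theta_0$ maximizes $A$, Taylor's theorem gives $\nabla A(\hth)+\nabla^2A(\hth)(\theta_0-\hth)=O_p(r_n^2)$. Also $\varepsilon_n=o(h)$, because $b_n\le e^3B_3h^2$. Hence
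\begin{equation}\label{eq:bias}
P\Psi(Z,\theta_0)=O_p(\varepsilon_n),\qquad P\cH=-I_0+o_p(1).
\end{equation}

\subsection{Asymptotic Normality}

By a \emph{modulus} we mean a sequence of nondecreasing functions $0\le\omega_n\le C$ such that $\omega_n(t_n)\to0$ whenever $t_n\to0$.

\begin{condition}\label{c:curv}
The eigenvalues of $I_0$ are at least $c$.
\end{condition}

\begin{condition}\label{c:score}
There are nonrandom functions $m^*(\cdot,\theta)$, a nonrandom $\mathbb R^q$-valued function $S$ with $\|S\|_P=O(1)$, and a modulus $\omega_n$ such that
\[
\|m^*(\cdot,\theta)-m^*(\cdot,\theta')-S^\top(\theta-\theta')\|_P\le\omega_n(t)\|\theta-\theta'\|
\]
for all $\theta,\theta'\in\Nb$ within distance $t$ of $\theta_0$. Moreover, $\max_{\theta\in\Gr}\|\cm(\cdot,\theta)-m^*(\cdot,\theta)\|_P=o_p(h)$.
\end{condition}

In applications $m^*(\cdot,\theta)=m\{\cdot,f^*(\theta)\}$, where $f^*(\theta)$ attains the supremum defining $A(\theta)$. The first part of Condition~\ref{c:score} asks for one derivative in quadratic mean, which the absolute loss has. The second part follows from Condition~\ref{c:regret} under the usual Bernstein condition $\|\cm-m^*\|_P^2\le CR$.

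\begin{theorem}\label{t:main}
Under Conditions~\ref{c:smooth}--\ref{c:score},
\begin{equation}\label{eq:exp}
\tth_n-\theta_0=n^{-1/2}I_0^{-1}\mathbb G_nS+O_p(\varepsilon_n)+o_p(n^{-1/2}).
\end{equation}
In particular, if $\varepsilon_n=o(n^{-1/2})$, then
\begin{equation}\label{eq:AL}
\sqrt n(\tth_n-\theta_0)=I_0^{-1}\mathbb G_nS+o_p(1).
\end{equation}
If $\|S(Z)\|^2$ is uniformly integrable, then $\widehat V_n=I_0^{-1}\var(S)I_0^{-1}+o_p(1)$.
\end{theorem}

In the setting of \citet{deng}, $S=\nabla m(Z,f_0)[\partial_\theta f^*(\theta_0)]$, and $I_0^{-1}S$ equals their influence function $-\nabla m(Z,f_0)[h^*]$. Thus \eqref{eq:AL} is the conclusion of their Theorem~1. Removing the empirical process conditions matters in high dimensions. In the standard Gaussian linear model with $p$ covariates and Euclidean distance, the supremum in their Condition~6 is at least of order $\sqrt p$, as one sees by varying only the direction. That condition therefore fails when $p\to\infty$.

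\begin{corollary}\label{cor}
Suppose that Conditions~\ref{c:smooth}--\ref{c:score} hold with the tuning given below.
\begin{enumerate}
\item[(i)] If $B_k=O(1)$ for a fixed $k\ge3$, take $K=\lfloor k/2\rfloor$ and $h=r_n^{2/k}$. Then $\varepsilon_n=O(r_n^{2-2/k})$, and \eqref{eq:AL} holds if $r_n=o(n^{-k/(4k-4)})$.
\item[(ii)] If $B_k\le L^kk!$ for all $k\ge3$, take $K=\lceil\log(1/r_n)\rceil$ and $h=K^{-1}\min\{\rho/4,1/(3e^2L)\}$. Then $\varepsilon_n=O\{r_n^2\log(1/r_n)\}$, and \eqref{eq:AL} holds if $r_n=o\{n^{-1/4}(\log n)^{-1/2}\}$.
\item[(iii)] If $A$ is quadratic and $r_n=o(n^{-1/4})$, then \eqref{eq:AL} holds with $K=1$ and $h=n^{1/4}r_n$.
\end{enumerate}
\end{corollary}

Both results are proved in Supplementary Material B. Since the regret is needed only on $\Gr$, the refits may converge more slowly than $n^{-1/4}$ at every fixed $\theta\ne\theta_0$. For example, let $\|\hth-\theta_0\|=O_p(n^{-0.3})$, $R(\theta)^{1/2}\le n^{-0.3}+n^{-0.21}\|\theta-\theta_0\|$ and $B_7=O(1)$. Then $K=3$ and $h=n^{-0.09}$ give $\varepsilon_n=O(n^{-0.51})$.

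When $\mathcal F$ is a linear space and $M$ is smooth, the refits themselves can be differenced.

\begin{condition}\label{c:path}
$\mathcal F$ is a Banach space. On a ball of fixed radius about $f_0$, the Fr\'echet derivatives $\nabla\FF$ and $\nabla^2M$ are bounded and Lipschitz. There is a curve of constrained maximizers $f^*\in C^k(\Nb)$, with $k\ge3$ fixed and $f^*(\theta_0)=f_0$, whose derivatives of orders $1,\dots,k$ are bounded. There are a bounded linear map $\dot m:\mathcal F\to L_2(P)$ and a modulus $\omega_n$ such that
\[
\|m(\cdot,f)-m(\cdot,f')-\dot m[f-f']\|_P\le\omega_n(t)\|f-f'\|
\]
for $f,f'$ in the ball and within distance $t$ of $f_0$. All bounds are uniform in $n$.
\end{condition}

With $k=4$ this is the counterpart of Conditions 1--3 of \citet{deng}. It asks for Lipschitz derivatives where they ask for continuous ones, but it puts the second derivative on $M$ and not on $m$. Take $K=\lfloor k/2\rfloor$ and $h=r_n^{1/k}$, and set
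\[
\widehat u_j=\DD_j\cf(\hth),\qquad \bar f(\theta)=\cf(\hth)+\sum_{j=1}^q(\theta_j-\hth_j)\widehat u_j.
\]
The \emph{linearized estimator} applies steps 2--4 of Section~\ref{sec:methods} to $\bar f$ in place of $\cf$, with $K=1$ and the smaller step $h'=r_n^{1-1/(2k)}$.

\begin{theorem}\label{t:path}
Suppose that Conditions~\ref{c:curv} and~\ref{c:path} hold and that $\|\hth-\theta_0\|+\max_{\theta\in\Gr}\|\cf(\theta)-f^*(\theta)\|=O_p(r_n)$. Then the linearized estimator satisfies \eqref{eq:exp} with $S=\dot m[\partial_\theta f^*(\theta_0)]$ and with $r_n^{2-1/k}$ in place of $\varepsilon_n$. It satisfies \eqref{eq:AL} if $r_n=o(n^{-k/(4k-2)})$.
\end{theorem}

The proof is in Supplementary Material C.

\subsection{Sharpness of the Rate Conditions}

Consider the partially linear problem
\begin{equation}\label{eq:plm}
Z=(Y,D,W),\qquad f=(\theta,g),\qquad \FF(f)=\theta,\qquad m(Z,f)=-\ell\{Y,\theta D+g(W)\}.
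\end{equation}
We use the absolute loss $\ell(y,x)=|y-x|$ and the logistic loss $\ell(y,x)=\log(1+e^x)-yx$, and we write $\sigma(x)=1/(1+e^{-x})$. In the next theorem $W$ takes $2n^3$ values, so \eqref{eq:plm} is a regression on $2n^3+1$ bounded covariates. The learner returns $\hth=0$ and $\cf(\theta)=(\theta,0)$, which is the Lasso fit with penalty level $2$.

\begin{theorem}\label{t:lower}
Fix $k\ge3$ and $n^{-1/2}\le r_n\to0$. In each case below there are finite families $\mathcal P_n$ of distributions such that, for this learner, the stated assumptions hold along every sequence $P\in\mathcal P_n$:
\begin{enumerate}
\item[(i)] absolute loss, the assumptions of Corollary~\ref{cor}(i), and $\Delta_n=r_n^{2-2/k}$;
\item[(ii)] logistic loss, the assumptions of Corollary~\ref{cor}(ii), and $\Delta_n=r_n^2\log(1/r_n)$;
\item[(iii)] absolute loss, the assumptions of Theorem~\ref{t:path}, and $\Delta_n=r_n^{2-1/k}$.
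\end{enumerate}
The bounds on the refits hold on all of $\Nb$. For some $c>0$, all large $n$, and every estimator $\check\theta$,
\[
\max_{P\in\mathcal P_n}P^n\{|\check\theta-\theta_0(P)|\ge c\Delta_n\}\ge\frac12-\frac1{4n}.
\]
Unless $\Delta_n=o(n^{-1/2})$, no estimator satisfies \eqref{eq:AL} along every such sequence.
\end{theorem}

The proof is in Supplementary Material D. The estimator $\check\theta$ may use the data in any way and may call the learner at every $\theta$. Together with Corollary~\ref{cor} and Theorem~\ref{t:path}, this establishes Table~\ref{tab}. The additional conditions of \citet{deng} do not make $o(n^{-1/4})$ sufficient for DPME either.

\begin{proposition}\label{p:counter}
Let $Z=(U,V)$ be standard bivariate normal, $f=(\theta,\eta)\in\mathbb R^2$ and $\FF(f)=\theta$. Take
\[
m(Z,f)=-\tfrac12(U-\theta)^2-\tfrac12(V+\theta-\eta)^2
\]
with the convex penalty $\lambda\tau\log(1+e^{\eta/\tau})$, where $\lambda=n^{-0.3}$ and $\tau=n^{-0.14}$. Then Conditions 1--9 of \citet{deng} hold. For any steps $h_{1n},h_{2n}=O(n^{-1/4})$, their estimator satisfies $\sqrt n(\tth_{\rm DPME}-\theta_0)\to-\infty$ in probability.
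\end{proposition}

The proof is in Supplementary Material E. The term missing from their expansion is the difference quotient of the regret.

\subsection{Confidence Sets for Irregular Problems}

The bias bound \eqref{eq:bias} does not use Conditions~\ref{c:curv} and~\ref{c:score}. We can therefore dispense with both by inverting a score test, in the manner of \citet{ar}. For $\gamma_n\ge1$, let $\widehat\Gamma(\theta)=\widehat{\var}\{\Psi(Z,\theta)\}+\gamma_n\mathrm{Id}$ and
\[
\mathcal C_n=\Big\{\theta:\ \|\theta-\hth\|\le h,\quad \frac n2\big\|\widehat\Gamma(\theta)^{-1/2}\,\Pe\Psi(Z,\theta)\big\|^2\le\chi^2_{q,1-\alpha}\Big\}.
\]
Let $\widehat v$ be the maximum of $\|h^{-1}\delta_j\cm(\cdot,\theta)\|_P$ over all $j$ and $\theta$ with $\theta\pm he_j\in\Gr$.

\begin{theorem}\label{t:cs}
Suppose that $|m|\le C$, that Conditions~\ref{c:smooth} and~\ref{c:regret} hold, and that $n\varepsilon_n^2=o(\gamma_n)$. Then $\liminf_n\Pr(\theta_0\in\mathcal C_n)\ge1-\alpha$. If also Condition~\ref{c:curv} holds and $\widehat v=O_p(v_n)$ with $v_n=o(h\sqrt n)$, then $\mathcal C_n$ has diameter $O_p\{(v_n+\gamma_n^{1/2})/\sqrt n\}$.
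\end{theorem}

The proof is in Supplementary Material F. One can always take $v_n=1/h$. For an analytic profile, use the tuning of Corollary~\ref{cor}(ii) and $\gamma_n=h^{-2}$. Under Conditions~\ref{c:smooth}--\ref{c:curv}, a regret of $o(n^{-1/2})$ then yields a valid set of diameter $O_p(n^{-1/2}\log n)$ for any bounded objective, even if the refits do not converge.

\section{Case Studies}\label{sec:cases}

\subsection{High-Dimensional Linear Index Models}

Let $f=\beta\in\mathbb R^p$, $\theta=\beta_1$ and $m(Z,\beta)=-\ell(Y,X^\top\beta)$. Assume that $X^\top v$ is sub-Gaussian uniformly over unit vectors $v$, and that the eigenvalues of $-\nabla^2M(\beta_0)$ are at least $c$. Assume also that the initial estimate and the refits have Euclidean error $O_p(r_n)$.

For $\ell(y,x)=(y-x)^2/2$, suppose that $PY^4\le C$. Let $\epsilon=Y-X^\top\beta_0$, and let $\widetilde X_1$ be the residual from the population least squares regression of $X_1$ on the other covariates. Then $m^*(Z,\theta)=-\{\epsilon-(\theta-\theta_0)\widetilde X_1\}^2/2$, so $A$ is quadratic and $S=\epsilon\widetilde X_1$. The regret is $O_p(r_n^2)$, and $\|\cm-m^*\|_P=O_p(r_n)$ by the Cauchy--Schwarz inequality. Corollary~\ref{cor}(iii) gives \eqref{eq:AL} whenever $r_n=o(n^{-1/4})$.

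Next take the logistic loss, or the quantile loss with a conditional density of $Y$ whose derivatives of orders $0,\dots,k-1$ are continuous and uniformly bounded. For $2\le j\le k+1$, the form $\nabla^jM(\beta)[v_1,\dots,v_j]$ is the expectation of $\prod_iX^\top v_i$ times a bounded factor. Its operator norm is therefore bounded independently of $p$. Apply the implicit function theorem to $\nabla_{\beta_{-1}}M=0$. It gives a curve $f^*$ on a neighborhood of fixed size, with $k$ derivatives bounded in terms of these norms and $c$. Concavity makes $f^*(\theta)$ the constrained maximizer. With $\dot m[v]=-\ell'(Y,X^\top\beta_0)X^\top v$, the Cauchy--Schwarz inequality gives the modulus $C\min(1,t)$ for the logistic loss and $C\min(1,t^{1/4})$ for the quantile loss. Hence Theorem~\ref{t:path} applies. The model may be misspecified, and no conditional density is estimated. For the logistic loss $k$ is arbitrary, so $r_n=O(n^{-1/4-\zeta})$ suffices for any $\zeta>0$.

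\subsection{Logistic Models with an Unrestricted Nuisance Function}\label{sec:logit}

Consider \eqref{eq:plm} with the logistic loss, binary $Y$, and $g$ ranging over $L_2(P_W)$. Write $f^*(\theta)=(\theta,g^*_\theta)$ and $\cf(\theta)=(\theta,\widehat g_\theta)$. Assume
\begin{equation}\label{eq:logit}
\begin{gathered}
|D|\le1,\quad|\theta_0|\le C,\quad c\le P(Y=1\mid W)\le1-c,\quad E\var(D\mid W)\ge c,\\
|\hth-\theta_0|+\sup_{\theta\in\Nb}\|\widehat g_\theta-g^*_\theta\|_P=O_p(r_n).
\end{gathered}
\end{equation}

The profile is then analytic, with no smoothness in $W$. To see this, fix $w$ and a real $\theta_1$ in a fixed bounded interval. The value $g_1=g^*_{\theta_1}(w)$ solves $F(\theta_1,g_1)=0$, where $F(\theta,g)=E\{\sigma(\theta D+g)-Y\mid W=w\}$. Thus $|g_1|\le|\theta_1|+\log(1/c)$, and $\partial_gF(\theta_1,g_1)\ge c'$ for a constant $c'>0$. The function $F$ is holomorphic and uniformly bounded on the complex polydisc of radius $1$ about $(\theta_1,g_1)$. By Cauchy's estimates there are constants $\rho_1,\rho_2\in(0,1)$ such that
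\[
|F(\theta,g)-\partial_gF(\theta_1,g_1)(g-g_1)|<c'\rho_1\qquad\text{when }|g-g_1|=\rho_1,\ |\theta-\theta_1|\le\rho_2.
\]
By Rouch\'e's theorem, $g^*_\theta(w)$ extends holomorphically to $|\theta-\theta_1|<\rho_2$ and stays within $\rho_1$ of $g_1$. Hence
\begin{equation}\label{eq:env}
A'(\theta)=E[D\{Y-\sigma(\theta D+g^*_\theta(W))\}]
\end{equation}
has a bounded holomorphic extension, and $B_k\le L^kk!$. Differentiating \eqref{eq:env} and the equation $F=0$ gives
\[
-A''(\theta)=E\{\sigma'(\theta D+g_\theta^*)(D+\partial_\theta g^*_\theta)^2\},
\]
which lies between two positive constants. Finally, the first two $\theta$-derivatives of $m^*$ are bounded, $|\cm-m^*|\le|\widehat g_\theta-g^*_\theta|$, and $R(\theta)\le\|\widehat g_\theta-g^*_\theta\|_P^2/8$.

So Corollary~\ref{cor}(ii) applies. The distributions in Theorem~\ref{t:lower}(ii) satisfy \eqref{eq:logit} for any $c<1/3$. For such $c$, \emph{asymptotic linearity is attainable throughout the class \eqref{eq:logit} if and only if $r_n=o\{n^{-1/4}(\log n)^{-1/2}\}$.}

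The logarithm is a cost of allowing misspecification. Let $g$ now range over any linear subspace of $L_2(P_W)$, such as the linear functions of $W\in\mathbb R^p$. Put $x_0=\theta_0D+g^*_{\theta_0}$, $\widehat x_0=\hth D+\widehat g_{\hth}$ and $\widehat x_1=(\hth+h)D+\widehat g_{\hth+h}$. In step 2 of the procedure use
\begin{equation}\label{eq:secant}
\widehat u=\frac{\sigma(\widehat x_1)-\sigma(\widehat x_0)}{h\,\sigma'(\widehat x_0)},\qquad
\cS=\widehat u\,\{Y-\sigma(\widehat x_0)\},\qquad \cH=-\widehat u\,\sigma'(\widehat x_0)D.
\end{equation}
This is an instrumental score as in \citet{bcw}, with the instrument obtained from a refit.

\begin{proposition}\label{p:spec}
Suppose that $P(Y=1\mid D,W)=\sigma(x_0)$ and $|D|,|x_0|,|\widehat x_0|\le C$. Suppose that, for a modulus $\omega_n$ and a function $\dot g$ with $P\dot g^4\le C$,
\[
\|g^*_{\theta_0+t}-g^*_{\theta_0}-t\dot g\|_P\le|t|\,\omega_n(|t|)\quad(|t|\le\rho),\qquad I_0=P\{\sigma'(x_0)D(D+\dot g)\}\ge c.
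\]
If the second line of \eqref{eq:logit} holds with $r_n=o(n^{-1/4})$, then the estimator based on \eqref{eq:secant} with $h=n^{1/4}r_n$ satisfies \eqref{eq:AL} with $S=(D+\dot g)\{Y-\sigma(x_0)\}$.
\end{proposition}

The proof is in Supplementary Material G.

\subsection{Individualized Treatment Rules}

Consider a trial with treatment $D\in\{-1,1\}$, bounded outcome $Y$, and known assignment probabilities $\pi(D\mid X)\ge c$. The value of the rule $\sign(X^\top\beta)$ is the mean of
\[
m(Z,\beta)=Y\,1\{D=\sign(X^\top\beta)\}/\pi(D\mid X).
\]
Fix one coefficient for normalization, and let $\theta$ be another. \citet{deng} replace this discontinuous objective by a logistic surrogate, which in general changes the target. Theorem~\ref{t:cs} applies to the value itself.

Assume that $B_3+B_k=O(1)$ and that Condition~\ref{c:curv} holds. Take $K=\lfloor k/2\rfloor$ and $h=n^{-1/(2k-1)}$, and assume Condition~\ref{c:regret} with $r_n^2=h^k$. Then $\varepsilon_n=O\{(nh)^{-1/2}\}$, so $\mathcal C_n$ is valid with $\gamma_n=h^{-1}\log n$. Suppose further that the rules fitted at grid points $2h$ apart disagree on a set of probability $O_p(h)$. Then $v_n=h^{-1/2}$, and $\mathcal C_n$ has diameter $O_p\{n^{-(k-1)/(2k-1)}(\log n)^{1/2}\}$. Apart from the logarithm, this is the rate of the smoothed maximum score estimator in fixed dimension \citep{horowitz}. Here the dimension enters only through the assumptions just stated.

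\section{Discussion}

For inference from constrained refits, the relevant quantities are the regret of the learner and the smoothness of the population profile. A regret bound does not control the derivative of the regret, and Table~\ref{tab} gives the exact cost of this. The cost is polynomial for finitely smooth profiles and logarithmic for analytic ones. It disappears for least squares and for correctly specified logistic models.

The results have limits. The lower bounds concern classes defined by the accuracy of a learner, and known structure such as sparsity can permit weaker conditions \citep{bcnz,gu}. Our tuning uses bounds on $r_n$ and on the smoothness, and we do not give a data-driven choice. The target has fixed dimension, and the objective contains no estimated weights. The results are asymptotic, and we have not studied finite-sample performance.

\section*{Supplementary Material}

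\subsection*{A. Proof of Lemma~\ref{lem}}

We have $\arcsin x=\sum_la_lx^{2l+1}$, so $a_0=1$ and $\sum_la_l=\pi/2$. The coefficients of each power of $\delta_j$ have absolute sum $1$. This proves (a).

For (b), first work in one variable and allow $2\le k\le2K+1$. On polynomials, Taylor's formula reads $\delta=\sinh(h\partial)$. As $\partial$ is nilpotent on polynomials of bounded degree, we may invert the series:
\[
h\partial=\operatorname{arcsinh}\delta=\sum_{l\ge0}(-1)^la_l\delta^{2l+1}.
\]
Let $k_0=\lfloor k/2\rfloor\le K$. The terms with $l\ge k_0$ have $2l+1\ge k$, so they annihilate polynomials of degree less than $k$. Hence the first $k_0$ terms of \eqref{eq:D} differentiate the Taylor polynomial of $g$ of degree $k-1$ exactly. These terms use points within $kh$ of $\theta$, where the Taylor remainder is at most $B(kh)^k/k!\le B(eh)^k$. For the terms with $l\ge k_0$, the identity $\delta g(x)=\frac12\int_{-h}^hg'(x+t)\,dt$ gives $|\delta^{2l+1}g(\theta)|\le Bh^k$. Summing with weights $a_l/h$ bounds the error by $(\pi/2)e^kBh^{k-1}$.

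For the second bound, write
\[
\DD_i\DD_jg-\partial_i\partial_jg=\DD_i(\DD_jg-\partial_jg)+(\DD_i-\partial_i)\partial_jg.
\]
Apply (a) and the first bound to the first term. Apply the first bound with $k-1$ in place of $k$ to the second. The total is at most $(\pi+2/e)e^kBh^{k-2}\le4e^kBh^{k-2}$. \qed

\subsection*{B. Proofs of Theorem~\ref{t:main} and Corollary~\ref{cor}}

Work on the event $\|\hth-\theta_0\|\le h$, whose probability tends to one. Factoring one copy of $h^{-1}\delta_j$ out of \eqref{eq:D} gives
\begin{equation}\label{eq:v}
\|\cS_j\|_P\le(\pi/2)\widehat v,\qquad h\|\cH_{ij}\|_P\le(\pi/2)^2\widehat v.
\end{equation}
Condition~\ref{c:score} implies $\widehat v=O_p(1)$. Since $a_0=1$ and $\delta_j$ annihilates functions that are constant in $\theta$,
\[
\cS_j-S_j=\sum_{l<K}(-1)^la_l\,\delta_j^{2l}\big(h^{-1}\delta_j\cm-S_j\big)(\cdot,\hth).
\]
The $l$th term uses points within $(2l+2)h$ of $\theta_0$. Condition~\ref{c:score} therefore gives
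\[
\|\cS_j-S_j\|_P\le\sum_{l<K}a_l\,\omega_n\{(2l+2)h\}+\frac{\pi}{2h}\max_{\theta\in\Gr}\|\cm(\cdot,\theta)-m^*(\cdot,\theta)\|_P=o_p(1),
\]
where the sum tends to zero by dominated convergence. By \eqref{eq:v}, $\|\cH(\theta_0-\hth)\|_P=O_p(r_n/h)=o_p(1)$. Chebyshev's inequality, conditional on the training half, gives $(\Pe-P)\cH=O_p\{1/(h\sqrt n)\}=o_p(1)$. Together with \eqref{eq:bias}, we have shown that
\begin{equation}\label{eq:three}
P\Psi(Z,\theta_0)=O_p(\varepsilon_n),\qquad\|\Psi(\cdot,\theta_0)-S\|_P=o_p(1),\qquad\cI=I_0+o_p(1).
\end{equation}
By \eqref{eq:update}, \eqref{eq:three} and Chebyshev's inequality again,
\[
\tth'-\theta_0=\cI^{-1}\Pe\Psi(Z,\theta_0)=\cI^{-1}\big\{(\Pe-P)S+O_p(\varepsilon_n)+o_p(n^{-1/2})\big\}.
\]
Here $\cI^{-1}=I_0^{-1}+o_p(1)$ by Condition~\ref{c:curv}, and $(\Pe-P)S=O_p(n^{-1/2})$. Averaging over the two halves proves \eqref{eq:exp}. For the variance, Markov's inequality gives $\Pe\|\cS-S\|^2=o_p(1)$, and uniform integrability gives $\widehat{\var}(S)=\var(S)+o_p(1)$.

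In Corollary~\ref{cor}(i), both $r_n^2/h$ and $h^{k-1}$ equal $r_n^{2-2/k}$. In (ii), take $k=2K+1\le3K$ and use $k!\le k^{k-1}$ to obtain
\[
b_n\le eL(eLkh)^{2K}\le eLe^{-2K}\le eLr_n^2.
\]
In (iii), $b_n=0$ and $r_n^2/h=n^{-1/4}r_n$. \qed

\subsection*{C. Proof of Theorem~\ref{t:path}}

Let $H=\nabla^2M(f_0)$ and $u_j=\partial_jf^*(\theta_0)$. We first derive the identity in Lemma~1 of \citet{deng}. Near $\theta_0$ the function $A=M\circ f^*$ is twice continuously differentiable. The map $f\mapsto M(f)-A\{\FF(f)\}$ is nonpositive and vanishes at $f^*(\theta)$. Hence, for $\theta$ near $\theta_0$ and all $v\in\mathcal F$,
\[
\nabla M\{f^*(\theta)\}[v]=\nabla A(\theta)^\top\nabla\FF\{f^*(\theta)\}[v].
\]
Differentiating at $\theta_0$, where $\nabla A=0$, gives
\begin{equation}\label{eq:riesz}
H[u_j,v]=-e_j^\top I_0\nabla\FF(f_0)[v].
\end{equation}
Since $\nabla\FF(f_0)[u_i]=e_i$, it follows that $H[u_j,u_i]=-(I_0)_{ji}$.

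Lemma~\ref{lem} extends to Banach-valued functions by composition with linear functionals of norm one. Thus
\[
\|\widehat u_j-u_j\|=O_p(r_n/h+h^{k-1}+r_n)=O_p(r_n^{1-1/k}).
\]
Let $v=\cf(\hth)-f_0$. Then $\|v\|=O_p(r_n)$ and $\nabla\FF(f_0)[v]=\hth-\theta_0+O_p(r_n^2)$. Put $\bar A=M\circ\bar f$. From $\nabla M(f_0)=0$ and \eqref{eq:riesz},
\begin{align*}
\partial_j\bar A(\hth)&=H[\widehat u_j,v]+O_p(r_n^2)=-e_j^\top I_0(\hth-\theta_0)+O_p(r_n^{2-1/k}),\\
\nabla^2\bar A(\hth)&=-I_0+O_p(r_n^{1-1/k}).
\end{align*}
The Hessian of $\bar A$ is Lipschitz near $\hth$ with constant $O_p(1)$. Central differences with step $h'$ therefore approximate these two derivatives with errors $O_p(h'^2)$ and $O_p(h')$. Since $h'^2=r_n^{2-1/k}$, we obtain $P\Psi(Z,\theta_0)=O_p(r_n^{2-1/k})$ and $P\cH=-I_0+o_p(1)$.

By the last inequality in Condition~\ref{c:path}, each difference quotient of $m\{\cdot,\bar f(\theta)\}$ in direction $j$ on the new grid equals $\dot m[\widehat u_j]+o_p(1)=S_j+o_p(1)$ in $L_2(P)$. So $\|\cS-S\|_P=o_p(1)$ and $\|\cH\|_P=O_p(1/h')$. Because $n^{-1/2}\le r_n=o(h')$, the three relations \eqref{eq:three} hold with $r_n^{2-1/k}$ in place of $\varepsilon_n$. The argument following \eqref{eq:three} completes the proof. \qed

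\subsection*{D. Proof of Theorem~\ref{t:lower}}

Write $r=r_n$, and take $n$ large.

\paragraph{Reduction.}
Let $Q_+$ and $Q_-$ be laws of $(Y,D)$, and let $Q=(Q_++Q_-)/2$. Let $W$ be uniform on $\{1,\dots,2n^3\}$. Under $P_0$, the pair $(Y,D)$ has law $Q$ and is independent of $W$. For each sign vector $\nu$ with $\nu_{2i}=-\nu_{2i-1}$ for all $i$, let $P_\nu$ give $(Y,D)$ the conditional law $Q_{\nu_W}$. The family $\mathcal P_n$ consists of $P_0$ and all $P_\nu$. Every $P_\nu$ has the same concave profile
\[
A(\theta)=\frac12\sum_\pm\max_{g\in\mathbb R}M_\pm(\theta,g),\qquad M_\pm(\theta,g)=-Q_\pm\ell(Y,\theta D+g).
\]
We will choose $Q_\pm$ so that $\theta_0(P_0)=0$, while this profile has a positive maximizer $\theta_1\asymp\Delta_n$. Since $\Delta_n=o(r)$, the initial estimate $\hth=0$ then has the required accuracy.

Draw $\nu$ uniformly. If $W_1,\dots,W_n$ fall in distinct pairs $\{2i-1,2i\}$, the signs $\nu_{W_1},\dots,\nu_{W_n}$ are independent and uniform. The conditional law of the sample is then the same as under $P_0^n$. So the total variation distance between $P_0^n$ and the mixture of the $P_\nu^n$ is at most $\binom n2/n^3\le1/(2n)$, and
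\begin{equation}\label{eq:test}
P_0^n(\check\theta\ge\theta_1/2)+\max_\nu P_\nu^n(\check\theta<\theta_1/2)\ge1-\frac1{2n}.
\end{equation}
This gives the first assertion. For the second, suppose that $\sqrt n\,\theta_1$ is bounded away from zero along a subsequence. In our examples $I_0^{-1}S$ is bounded. Thus \eqref{eq:AL} and the central limit theorem would make each term on the left of \eqref{eq:test} have upper limit less than $1/2$ along that subsequence, a contradiction.

\paragraph{Cases (i) and (iii).}
Take $\tau=r^{2/k}$ in case (i) and $\tau=r^{1/k}$ in case (iii). In both cases $\kappa=r/\tau\to0$. Let $F_0$ be the distribution function of a smooth, even, compactly supported density that equals $1/10$ on $[-4,4]$. Let $\chi$ be a smooth function supported in $[-4,4]$ and equal to $1$ on $[-3,3]$. Put
\[
s(x)=\sin x+\cos x,\qquad\varphi(y)=r\chi(y)s(y/\tau).
\]
Under $Q_\pm$, let $D$ be uniform on $\{-1,1\}$, and let $Y$ given $D=d$ have distribution function $F_0(y)\pm\varphi(d\cdot y)$. This is a distribution function because $\|\varphi'\|_\infty=O(\kappa)$.

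For $|\theta|,|g|\le1$, the identity $s(x+y)+s(x-y)=2s(x)\cos y$ gives
\[
\partial_gM_\pm(\theta,g)=-g/5\mp\{\varphi(\theta+g)+\varphi(\theta-g)\}=-g/5\mp2r\,s(\theta/\tau)\cos(g/\tau).
\]
By the implicit function theorem, the equation $y=10x\cos(\kappa y)$ has a smooth solution $y=G(x,\kappa)$ on a neighborhood of $[-2,2]\times\{0\}$, with $G(x,0)=10x$. By concavity, the maximizer over $g\in\mathbb R$ is
\[
g_\pm(\theta)=\mp r\,G\{s(\theta/\tau),\kappa\}.
\]
Integrating $\partial_gM_\pm$ from $0$ to $g_\pm(\theta)$ shows that, for either sign, the regret of $g=0$ is $r^2\Phi\{s(\theta/\tau),\kappa\}$, where
\[
\Phi(x,\kappa)=-G(x,\kappa)^2/10+2x\,\kappa^{-1}\sin\{\kappa G(x,\kappa)\}.
\]
The function $\Phi$ extends smoothly to $\kappa=0$, with $\Phi(x,0)=10x^2$. The average of $M_\pm(\theta,0)$ is $-Q|Y-\theta D|$, which has derivative $-\theta/5$. Therefore
\[
A(\theta)=\text{const}-\theta^2/10+r^2\Phi\{s(\theta/\tau),\kappa\},\qquad|\theta|\le1.
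\]
It follows that $A'(0)=\{20+o(1)\}r^2/\tau$ and $A''=-1/5+O(\kappa^2)$. Hence $\theta_1\asymp r^2/\tau=\Delta_n$, and Condition~\ref{c:curv} holds. With $\rho=1/2$, we also have, uniformly on $\Nb$,
\[
R=O(r^2),\qquad B_j=O(r^2\tau^{-j})\ \ (3\le j\le k),\qquad|g_\pm^{(j)}|=O(r\tau^{-j})\ \ (0\le j\le k).
\]
These are the required bounds on the learner, on the profile in case (i), and on the curve in case (iii).

For the remaining conditions, note that for $x,x'\in[-t,t]$,
\[
\big||y-x'|-|y-x|-\sign(y)(x-x')\big|\le2|x-x'|\,1\{|y|\le t\}.
\]
The conditional densities of $Y$ are bounded. So Condition~\ref{c:score} holds with $S=D\sign(Y)$ and $\omega_n(t)=C\min\{1,(t+r)^{1/2}+\kappa\}$, and $|\cm-m^*|=O(r)=o(h)$. In case (iii), use the norm $|\theta|+\|g\|_\infty$ and $\dot m[(\theta,g)]=\sign(Y)\{\theta D+g(W)\}$. The same inequality gives the modulus in Condition~\ref{c:path}. Since $\|\varphi''\|_\infty=O(r/\tau^2)=O(1)$, the conditional densities are uniformly Lipschitz, and so is $\nabla^2M$. The law $P_0$ is the case $\varphi=0$, for which $g^*_\theta=0$, $\theta_0=0$, and all these conditions hold as well.

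\paragraph{Case (ii).}
Under $Q$, let $D$ be uniform on $[-1,1]$ and let $Y$ be an independent Bernoulli$(1/2)$ variable. Put $N=\lfloor\log(1/r)/16\rfloor$. We construct an odd polynomial $\psi$ such that
\begin{equation}\label{eq:psi}
\sup_{|d|\le1}|\psi(d)|\to0,\qquad Q\{D\psi(D)\}=4rN,\qquad\sup_{|\theta|\le1}|Q\{\psi(D)\sigma(\theta D)\}|\le2r.
\end{equation}
The construction matches moments so that the last integral is close to $r\sin(N\theta)$.

The partial fraction expansion $\sigma(x)-1/2=\sum_{i\ge0}2x/\{x^2+(2i+1)^2\pi^2\}$ shows that $\sigma(x)-1/2=\sum_{j\text{ odd}}c_jx^j$ for $|x|<\pi$, with $c_1=1/4$ and $\pi^{-j}/2\le|c_j|\le\pi^{-j}$. Define a linear functional $\Lambda$ on polynomials by $\Lambda(x^j)=0$ for even $j$ and
\[
\Lambda(x^j)=\frac{(-1)^{(j-1)/2}\,rN^j}{j!\,c_j}\quad\text{for odd }j.
\]
Then $|\Lambda(x^j)|\le2r(\pi N)^j/j!$. Let $\mathsf L_l$ be the Legendre polynomials, so that $|\mathsf L_l|\le1$ on $[-1,1]$ and $Q\mathsf L_l(D)^2=1/(2l+1)$. Set
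\[
\psi=\sum_{l<16N}(2l+1)\Lambda(\mathsf L_l)\,\mathsf L_l.
\]
Then $\psi$ is odd, and $Q\{\psi(D)D^j\}=\Lambda(x^j)$ for $j<16N$. The case $j=1$ is the second claim in \eqref{eq:psi}.

Legendre's equation gives $\mathsf L_l^{(j+2)}(0)=\{j(j+1)-l(l+1)\}\mathsf L_l^{(j)}(0)$. Also $|\mathsf L_l(0)|\le1$ and $|\mathsf L_l'(0)|=l|\mathsf L_{l-1}(0)|\le l$. Hence $|\mathsf L_l^{(j)}(0)|\le(l+1)^j$. For $l<16N$ we obtain
\[
|\Lambda(\mathsf L_l)|\le2r\sum_{j\ge0}\frac{(16\pi N^2)^j}{(j!)^2}\le2re^{8\sqrt\pi N}\le2re^{15N}.
\]
Thus $|\psi|\le512N^2e^{15N}r$ on $[-1,1]$. This proves the first claim, because $r\le e^{-16N}$. For $|\theta|\le1$, the Taylor coefficients of $Q\{\psi(D)\sigma(\theta D)\}$ and $r\sin(N\theta)$ agree below degree $16N$. So
\[
|Q\{\psi(D)\sigma(\theta D)\}-r\sin(N\theta)|\le512N^2e^{15N}r\sum_{j\ge16N}\pi^{-j}+r\sum_{j\ge16N}(e/16)^j=o(r),
\]
since $16\log\pi>18$. This proves the third claim.

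Now define $Q_\pm$ by $dQ_\pm/dQ=1\pm\{\psi(d)-2r(2y-1)\}$. These densities tend to $1$ uniformly. Hence the bounds on $g^*_\theta$, $B_k$ and $A''$ derived in Section~\ref{sec:logit} hold for $|\theta|\le1$, uniformly over $\mathcal P_n$. We have $Q_\pm Y=1/2\mp r$ and
\[
\partial_gM_\pm(\theta,0)=\mp\big[r+Q\{\psi(D)\sigma(\theta D)\}\big].
\]
For $|\theta|\le1$ this is at most $3r$ in absolute value. Since $-\partial_g^2M_\pm\ge\sigma'(2)>1/10$ for $|\theta|,|g|\le1$, the maximizers satisfy $|g_\pm(\theta)|\le30r$. So the refits $\widehat g_\theta=0$ have the required accuracy.

Finally, $\sigma\{g_\pm(0)\}=1/2\mp r$, $Q_\pm D=\pm4rN$ and $Q_\pm(DY)=\pm2rN$. By \eqref{eq:env},
\[
A'(0)=\frac12\sum_\pm\big\{\pm2rN\mp4rN(1/2\mp r)\big\}=4r^2N.
\]
As $-A''$ lies between two positive constants, $\theta_1\asymp r^2N\asymp\Delta_n$. Under $P_0$, symmetry gives $g^*_\theta=0$ and $\theta_0=0$. Thus \eqref{eq:logit} holds throughout $\mathcal P_n$ with $\rho=1/2$, and so do the assumptions of Corollary~\ref{cor}(ii). \qed

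\subsection*{E. Proof of Proposition~\ref{p:counter}}

In this proof, condition numbers refer to \citet{deng}, and all fits use the full sample, as they do there. We have $f_0=0$, $f^*(\theta)=(\theta,\theta)$ and $I_0=1$. The Hessian of $m$ is a constant matrix, so Conditions 1--4 and 7 hold. The vector $\mathbb G_n\nabla m(Z,f)=\mathbb G_n(U-V,V)$ is tight and free of $f$, which gives Condition 6. The classes in Condition 8 are $\{U-\theta\}$ and $\{-1\}$, and both are Donsker.

Let $\bar U,\bar V$ be the sample means. The refit $\widehat\eta(\theta)$ solves
\[
\xi(\theta):=\bar V+\theta-\widehat\eta(\theta)=\lambda\,\sigma\{\widehat\eta(\theta)/\tau\}.
\]
Thus $\sup_\theta|\widehat\eta(\theta)-\theta|\le|\bar V|+\lambda=o_p(n^{-1/4})$, which is Condition 5. Implicit differentiation gives
\[
\widehat\eta'=\{1+(\lambda/\tau)\sigma'(\widehat\eta/\tau)\}^{-1},\qquad
\xi'=(\lambda/\tau)\sigma'(\widehat\eta/\tau)\,\widehat\eta',\qquad
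\xi''=(\lambda/\tau^2)\sigma''(\widehat\eta/\tau)(\widehat\eta')^3.
\]
Since $\lambda/\tau^2=n^{-0.02}$, both $\xi'$ and $\xi''$ tend to zero uniformly. Therefore
\[
\partial_\theta^2m\{Z,\cf(\theta)\}=-1-(\xi')^2-(V-\bar V+\xi)\xi''\to-1
\]
in $L_2(P)$, uniformly in $\theta$, in probability. Second differences are averages of second derivatives, and central first differences of $m\{Z,f^*(\theta)\}$ are exact. So Condition 9 holds.

The profile used by DPME is
\[
\mathbb P_nm\{Z,\cf(\theta)\}=\text{const}-\tfrac12(\bar U-\theta)^2-\tfrac12\xi(\theta)^2.
\]
The initial estimator satisfies $\bar U-\hth=\xi(\hth)\in(0,\lambda)$. For $\theta$ within $O(n^{-1/4})$ of $\hth$, we have $\widehat\eta(\theta)/\tau=o_p(1)$ uniformly, and hence $\xi\xi'=\{1+o_p(1)\}\lambda^2/(8\tau)$. The first and second difference quotients of the profile at $\hth$ are therefore
\[
\bar U-\hth-\{1+o_p(1)\}\frac{\lambda^2}{8\tau}\qquad\text{and}\qquad-1+O(\lambda^2/\tau^2).
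\]
Since $\lambda^3/\tau^2=o(\lambda^2/\tau)$, the Newton step gives $\tth_{\rm DPME}=\bar U-\{1+o_p(1)\}n^{-0.46}/8$. \qed

\subsection*{F. Proof of Theorem~\ref{t:cs}}

Condition on a training half with $\|\hth-\theta_0\|\le h$. Write $\Psi_0=\Psi(Z,\theta_0)$, $\Gamma=\var(\Psi_0)+\gamma_n\mathrm{Id}$ and $U=\Gamma^{-1/2}(\Psi_0-P\Psi_0)$. Then $\var(U)\preceq\mathrm{Id}$, and Lemma~\ref{lem}(a) gives $\|U\|\le C/h=o(\sqrt n)$. The entries of $\Pe UU^\top$ have variance $O\{1/(nh^2)\}$, so $\Gamma^{-1/2}\widehat\Gamma(\theta_0)\Gamma^{-1/2}=\mathrm{Id}+o_p(1)$. By \eqref{eq:bias}, $\sqrt n\,\Gamma^{-1/2}P\Psi_0=o_p(1)$. The test statistic at $\theta_0$ is thus $(n/2)\|\Pe U\|^2+o_p(1)$.

Take any sequence of such training halves, and any subsequence along which $\var(U)$ converges to a matrix $\Sigma$. Lindeberg's theorem gives $(n/2)^{1/2}\Pe U\Rightarrow N(0,\Sigma)$. Since $\Sigma\preceq\mathrm{Id}$, the squared norm of the limit is stochastically no larger than $\chi^2_q$. This proves the coverage claim.

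For the diameter, \eqref{eq:bias} and \eqref{eq:v} give $\cI=I_0+o_p(1)$. Uniformly over $\|\theta-\hth\|\le h$,
\[
\|\widehat\Gamma(\theta)\|\le2\Pe\|\cS\|^2+2h^2\Pe\|\cH\|^2+\gamma_n=O_p(v_n^2+\gamma_n).
\]
Since $\Pe\Psi(Z,\theta)=\cI(\tth'-\theta)$, all points of $\mathcal C_n$ lie within $O_p\{(v_n+\gamma_n^{1/2})/\sqrt n\}$ of $\tth'$. \qed

\subsection*{G. Proof of Proposition~\ref{p:spec}}

Let $x_1=(\hth+h)D+g^*_{\hth+h}$ and $v=g^*_{\theta_0}-\widehat g_{\hth}$, so that $\|v\|_P=O_p(r_n)$. Subtracting the first-order conditions for $g^*_{\hth+h}$ and $g^*_{\theta_0}$ in the direction $v$ gives the exact identity
\[
P[\{\sigma(x_1)-\sigma(x_0)\}v]=0.
\]
Correct specification lets us replace $Y$ by $\sigma(x_0)$ in $P\Psi(Z,\theta_0)$. Expand $\sigma(x_0)$ about $\widehat x_0$ and use $|\widehat u|\le C/h$. This gives
\[
P\Psi(Z,\theta_0)=h^{-1}P[\{\sigma(\widehat x_1)-\sigma(\widehat x_0)\}v]+O_p(r_n^2/h)=O_p(r_n^2/h)=o_p(n^{-1/2}),
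\]
where the second equality uses the identity and $\|\widehat x_i-x_i\|_P=O_p(r_n)$ for $i=0,1$.

Let $u=\{\sigma(x_1)-\sigma(x_0)\}/\{h\sigma'(x_0)\}$. Then $\|\widehat u-u\|_P=O_p(r_n/h)=o_p(1)$. Write $u=w\,(x_1-x_0)/h$, where $|w-1|\le C\min(1,|x_1-x_0|)$. We have $\|(x_1-x_0)/h-(D+\dot g)\|_P=o_p(1)$ and $P(w-1)^4=o_p(1)$. Since $P\dot g^4\le C$, it follows that $\|\widehat u-(D+\dot g)\|_P=o_p(1)$. Using $|\widehat u|\le C/h$ and $r_n=o(h)$ once more, we get $\|\Psi(\cdot,\theta_0)-S\|_P=o_p(1)$ and $\cI=I_0+o_p(1)$. Thus \eqref{eq:three} holds with $\varepsilon_n=r_n^2/h$, and the argument following it gives \eqref{eq:AL}. \qed

\begin{thebibliography}{99}\small
\bibitem[Anderson and Rubin(1949)]{ar} Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20, 46--63.
\bibitem[Balakrishnan et al.(2023)]{bkw} Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
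\bibitem[Belloni et al.(2016)]{bcw} Belloni, A., Chernozhukov, V. and Wei, Y. (2016). Post-selection inference for generalized linear models with many controls. \emph{J. Bus. Econom. Statist.} 34, 606--619.
\bibitem[Bradic et al.(2019)]{bcnz} Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.
\bibitem[Chen et al.(2025)]{chen} Chen, L. et al. (2025). Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv preprint.
\bibitem[Cheng(2007)]{cheng} Cheng, G. (2007). Convergence rate of $K$-step maximum likelihood estimate in semiparametric models. arXiv:0708.3041.
\bibitem[Chernozhukov et al.(2018)]{dml} Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
\bibitem[Deng et al.(2025)]{deng} Deng, Y., Wang, Y., Gu, Y., Wang, Y. and Zeng, D. (2025). Debiased inference for high-dimensional regression models based on profile M-estimation. arXiv:2512.12003.
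\bibitem[Gu et al.(2026)]{gu} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem[Hildebrand(1956)]{hild} Hildebrand, F. B. (1956). \emph{Introduction to Numerical Analysis}. McGraw-Hill.
\bibitem[Hong et al.(2015)]{hmn} Hong, H., Mahajan, A. and Nekipelov, D. (2015). Extremum estimation and numerical derivatives. \emph{J. Econometrics} 188, 250--263.
\bibitem[Horowitz(1992)]{horowitz} Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.
\bibitem[Jin and Syrgkanis(2025)]{js} Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
\bibitem[Murphy and van der Vaart(2000)]{mv} Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95, 449--465.
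\bibitem[Ning and Liu(2017)]{nl} Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Ann. Statist.} 45, 158--195.
\bibitem[Ritov and Bickel(1990)]{rb} Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\bibitem[Robins et al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\bibitem[Schick(1986)]{schick} Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.
\bibitem[Severini and Wong(1992)]{sw} Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. \emph{Ann. Statist.} 20, 1768--1802.
\bibitem[Stechkin(1967)]{stechkin} Stechkin, S. B. (1967). Best approximation of linear operators. \emph{Math. Notes} 1, 91--99.
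\bibitem[Takatsu and Kuchibhotla(2025)]{tk} Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
\bibitem[van de Geer et al.(2014)]{vdg} van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.
\bibitem[van der Laan et al.(2025)]{vdl} van der Laan, L., Carone, M., Bibaut, A., Kallus, N. and Luedtke, A. (2025). Automatic debiased machine learning for functionals of nonparametric M-estimands. arXiv:2501.11868.
\bibitem[Zhang and Zhang(2014)]{zz} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.
\end{thebibliography}

\end{document}
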